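# Planning without the QMDP Bias in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

POMDP planners that bootstrap from a fully observed critic are biased, and removing the bias by lookahead takes time exponential in the horizon. This holds even under passive sensing, where actions steer a small observed mode and affect neither the hidden process nor the sensor. We show that the exponential cost can be avoided in this regime. With $n$ modes, horizon $H$ and a budget of $m$ non-passive actions, an $\varepsilon$-optimal policy can be run from a belief simulator in time $\exp\big((m+1)(Cn\log(nH|\mathcal A|/\varepsilon))^{5n+1}\big)$. For fixed $n$ and polylogarithmic $m$, this is quasi-polynomial in both $H$ and $1/\varepsilon$. The hidden process is arbitrary, and the mode may change at every step. No mixing, observability, convexity or discounting is assumed. The proof replaces the $H$ nested conditional expectations of dynamic programming by polylogarithmically many, using a primal–dual procedure that removes one mode at a time.

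## 1 Introduction

A planner for a partially observable Markov decision process (POMDP) must account for what it will not know later. QMDP [1] avoids this by pretending that the state becomes visible after one step. Tan and Xu [2] postpone that pretence with $d$ levels of belief-tree search. They bound the remaining *structural bias* by $\gamma^{d+1}\Xi/(1-\gamma)$, where $\gamma$ is the discount factor and $\Xi$ is a Jensen gap. Unless $\Xi$ is already small, $d$ must be comparable to the effective horizon, and the tree is exponentially large. Sparse sampling and its particle versions have the same cost [3, 4].

The failure of QMDP is usually attributed to its never acting to gather information. It is therefore natural to study problems in which information arrives whatever the agent does, so that control has no dual effect [5]. Examples include switching a plant among operating modes [6], managing a store under uncertain demand, and other decision processes with exogenous inputs [7]. Yet QMDP remains badly biased here (Section 4.2), and the value is still an $H$-fold alternation of maxima and conditional expectations.

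Known guarantees avoid the exponential cost by restricting either the sensor or the control problem. Golowich, Moitra and Rohatgi [8] obtain quasi-polynomial time for finite POMDPs with sufficiently informative observations. Goldberg and Chen [9] allow an arbitrary simulable process, but treat optimal stopping, at cost $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ for payoffs in $[0,1]$. Later work covers a bounded number of stops [10], and packing constraints with error proportional to $H$ [11]. None of these covers a general controller that moves among even three modes arbitrarily often. We ask:

> *If the part of the state that the agent steers is small, must planning be exponential in the horizon?*

### 1.1 Our Contributions

1. **A quasi-polynomial planner.** The answer is no, for every fixed number of modes (Theorem 1). To our knowledge, no bound subexponential in $H$ was known for this class.
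2. **Shallow dynamic programming.** For any exogenous process, polylogarithmically many nested conditional expectations determine the value to inverse-polynomial accuracy (Theorem 2).
3. **Limited information gathering.** Each permitted non-passive action multiplies the cost by one more quasi-polynomial factor. If these actions reveal the hidden state, no budget is needed (Corollary 1).

Section 2 gives the model, Section 3 the planner, and Section 4 the guarantees. The appendices contain the subroutines and complete proofs.

## 2 Problem Formulation

**POMDP with modes.** There is a hidden state $S_t\in\mathcal S$, an observation $O_t\in\mathcal O$, an observed mode $I_t\in[n]$ and a finite action set $\mathcal A$. The spaces $\mathcal S,\mathcal O$ are standard Borel. For $t=0,\dots,H-1$, with $H\ge2$,
$$
S_{t+1}\sim P(\cdot\mid S_t,I_t,A_t),\qquad O_{t+1}\sim Z(\cdot\mid S_{t+1},I_t,A_t),\qquad I_{t+1}=F(I_t,A_t,O_{t+1}).
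$$
The agent sees observations and modes, and maximizes the expected sum of rewards $r(S_t,I_t,A_t)\in[0,1]$. All these objects may depend on $t$. Random mode transitions are covered by appending independent noise to the observation.

**Passive and active actions.** A nonempty set $\mathcal A_0\subseteq\mathcal A$ is *passive* if $P$ and $Z$ are the same for all $(i,a)\in[n]\times\mathcal A_0$. Passive actions may change the mode and the reward arbitrarily. The other actions are *active* and are unrestricted.

**Belief simulator.** Given $t$, a belief $b$ on $\mathcal S$, a mode and an action, the simulator returns the expected reward $r(b,i,a)$. It also draws a next observation $o$ and returns it with the posterior $b'$. We count simulator calls, evaluations of $F$, random draws and arithmetic operations as unit cost. For finite $\mathcal S$ and $\mathcal O$, the Bayes filter implements the simulator in polynomial time.

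**Value functions.** Let $V_{t,m}(b,i)$ be the optimal reward from time $t$ over policies that take at most $m$ active actions. Then $V_{H,m}=0$ and $V_{t,m}=\max_aQ_{t,m}$, where
$$
Q_{t,m}(b,i,a)=r(b,i,a)+\mathbb E\,V_{t+1,\;m-\mathbf 1\{a\notin\mathcal A_0\}}\big(b',F(i,a,o)\big).\tag{1}
$$
Active actions are excluded when $m=0$. If all actions are passive, $V_{t,0}$ is the unconstrained optimum.

## 3 The Planning Algorithm

Under passive actions, all policies share one tree of beliefs. We define a sampled version of this tree without building it, and solve the resulting problem while inspecting only a small part.

**Tree instances.** Take a complete $B$-ary tree of depth at most $H$. Write $\mathbb E_y$ for the average over the children $y$ of a node $x$. An *instance of width $k$* gives each interior node $x$ and each $i\in[k]$ a finite nonempty set $\mathcal U(x,i)$ of *moves*. A move $u$ has a cost $c(u)$ and, for each child $y$, a successor $u(y)\in[k]\cup\{\dagger\}$. The symbol $\dagger$ means exit, after which nothing is paid.

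A *potential* is a function $W(x,i)$ that vanishes at $\dagger$ and at leaves. Define
$$
(TW)(x,i)=\min_{u\in\mathcal U(x,i)}\big\{c(u)+\mathbb E_yW(y,u(y))\big\},\qquad \operatorname{res}W=TW-W.
$$
The value of the instance is the potential $V=TV$. A policy $\pi$ selects a move at each $(x,i)$ and has expected cost $V^\pi$.

**The sampled instance.** The root carries the current belief. The children of each node carry $B$ independent passive draws $(o,b')$ from that node's belief.

- A passive action $a$ in mode $i$ is a move with cost $-r(b,i,a)$ and successors $F(i,a,o)$.
- An active action, if $m\ge1$, is a move that exits. Its cost is $-r(b,i,a)$ minus the mean of $B$ independent estimates. Each estimate takes one simulator draw under $(i,a)$ and calls the planner from the result with budget $m-1$.

**Path averages.** For a function $g$ on interior nodes, let
$$
\Sigma g(x)=g(x)+\mathbb E_y\Sigma g(y),\qquad \Sigma g=0\text{ at leaves}.
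$$
This is the expected sum of $g$ along a uniformly random downward path, and we estimate it by sampling paths. It is the only nonlocal operation we use.

> **Algorithm 1: Plan$(t,b,i,m)$, with tolerance $\delta$**
> 1. If $t=H$, return $0$.
> 2. Let $\mathcal I$ be the sampled instance of depth $H-t$ rooted at $b$.
> 3. Let $W=\mathrm{Solve}_n(\mathcal I,H,\delta)$, defined in Appendix B.
> 4. Evaluate $W(\text{root},i)$ lazily. Generate a node, a sample or an intermediate value only when it is requested, and store it.
> 5. Return $-W(\text{root},i)$, clipped to $[0,H-t]$.

## 4 Error Analysis and Planning Guarantee

The error has three sources: sampling the tree, solving the sampled instance, and estimating the values of active actions. Each can be made arbitrarily small, so there is no structural term.

### 4.1 Assumptions and main result

We assume only the model and simulator of Section 2. Throughout, $C$ denotes an absolute constant whose value may change.

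**Theorem 1 (Quasi-polynomial planning).** *Let $0<\varepsilon\le1/2$, $0\le m\le H$ and $\Lambda=\log(nH|\mathcal A|/\varepsilon)$. With $\delta=\varepsilon/(4(m+1))$, Algorithm 1 returns $\widehat V$ with $\mathbb E|\widehat V-V_{t,m}(b,i)|\le\varepsilon$ in time*
$$
\exp\Big((m+1)\,(Cn\Lambda)^{5n+1}\Big).
$$
*Within the same bound one can execute a policy that takes at most $m$ active actions and has expected total reward at least $V_{0,m}(b,i)-\varepsilon$.*

The core of the proof is deterministic. A *step* defines a function on the tree, either by a path average or from earlier functions at a node, its children and its ancestors.

**Theorem 2 (Shallow dynamic programming).** *Let $\mathcal I$ have width $k\ge1$ and costs in $[-K,K]$, and let $0<\delta\le K$. Suppose every path average is computed to the accuracy requested. Then $\mathrm{Solve}_k(\mathcal I,K,\delta)$ returns $W$ with $\|W-V\|_\infty\le\delta$. Its longest chain of dependent steps has length at most*
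$$
\big(Ck\log(kHK/\delta)\big)^{5k}.
$$

**Reading the bound.** The error $\varepsilon$ is on the total reward, which can be as large as $H$. The hidden state and observation spaces enter only through the cost of a simulator call. Passive actions are unlimited. In particular, the case $m=0$ covers optimal switching among $n$ modes, and storage with $n$ levels, driven by any path-dependent process that can be simulated conditionally on its past.

**Technical challenges.** Ordinary policy iteration may propagate an improvement by only one time step per iteration. We proceed differently.

1. The trajectory of a policy occupies one mode at each node. We call it a *thread*. Excursions from the thread use only $k-1$ modes and can be optimized by induction.
2. Excursions compete for time, since launching one forfeits those that would start before it returns. We put a price on each node and double it while a profitable excursion starts there. After logarithmically many rounds, we have a lower bound on the cost and a policy that recovers an inverse-logarithmic share of the gap.
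3. This needs a thread that never exits, whereas the induction creates exits. We first solve a version in which every exit is followed by re-entry. That equalizes the Bellman residual across modes. The common residual serves as a clock and marks out windows in which the pricing argument applies.

**Corollary 1 (Revealing actions).** *Suppose $\mathcal S$ is finite and the observation after any active action determines the new hidden state. Then both conclusions of Theorem 1 hold for the unconstrained optimum in time $\exp\big((Cn\log(nH|\mathcal S||\mathcal A|/\varepsilon))^{5n+1}\big)$.*

**Remark 1 (Relation to POMDP hardness).** Every POMDP fits the model with $n=1$, one passive action and $m=H$. A deterministic binary tree with one rewarded leaf requires $2^{\Omega(H)}$ simulator calls [3]. Exponential dependence on $m$ is therefore necessary.

### 4.2 Understanding the structural bias

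**Proposition 1.** *There is a POMDP with three modes and only passive actions in which depth-$d$ lookahead with QMDP leaves loses $(H-1)/4$ for every $d<(H-1)/2$.*

*Proof.* The hidden states are independent fair bits, and observations are uninformative. From the initial mode, which pays nothing, the agent enters one of two absorbing modes. The safe mode pays $3/4$ per step. The other pays $1$ for guessing the current bit. The planner treats the state as visible from time $d+1$, so it values guessing at $(H-1)-d/2>3(H-1)/4$. Guessing actually earns $(H-1)/2$. ∎

Thus exact filtering, an exact critic and unlimited rollouts do not make shallow lookahead adequate on the class covered by Theorem 1.

## 5 Discussion

With a fixed number of controlled modes and few active actions, the hidden process cannot force planning to be exponential in the horizon. The structural bias isolated in [2] can then be reduced to any $\varepsilon$ in quasi-polynomial time.

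**Limitations.** This is a complexity result, and its constants are far too large for practical use. The exponent grows with $n$, and we do not claim that this dependence is optimal. We leave open whether polynomial time suffices for every fixed $n$. We assume an exact belief simulator and do not analyze model learning. If the planner is run on a learned or particle-based simulator, its guarantee is relative to the decision process that this simulator defines.

## Appendix A. Further Related Work

**Planning from a simulator.** The sampled tree is that of [3]. The principle that a few global iterations can be evaluated lazily at one node appears in [9, 11, 12], and for distributed algorithms in [13]. The methods of [11, 12] use gradient steps for packing or convex programs. Multilevel fixed-point methods [14] avoid dependence on the dimension but rely on contraction from discounting. Hindsight planning [7] applies to exogenous inputs and, like QMDP, carries a bias.

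**Sources of the techniques.** Raising prices geometrically and in parallel is standard for positive linear programs [15]. Iteratively improving a dual bound for stopping appears in [9, 16]. Re-entry resembles the restart formulation of the Gittins index [17]. What is new here is the pricing of excursions from a thread, the window construction, and the resulting induction on width.

## Appendix B. Planning Subroutines

Let $h(x)$ be the distance from $x$ to the leaves. The potential $W-\lambda h$ subtracts $\lambda h(x)$ in each mode and is still zero at $\dagger$. A *subsolution* is a potential with $\operatorname{res}W\ge0$. The *reduced instance* $\mathcal I_W$ has the moves of $\mathcal I$, with costs
$$
c_W(u)=c(u)+\mathbb E_yW(y,u(y))-W(x,i).
$$
An instance is *closed* if no move has successor $\dagger$.

Within a call $\mathrm{Solve}_k(\mathcal I,K,\delta)$, set
$$
R=\big\lceil2\log_2(2^{18}H^5K/\delta)\big\rceil,\quad \xi=\frac{\delta}{2^{13}R^2H^3},\quad \bar K=6KH,\quad \alpha=16RH\xi,\quad \beta=8H^2\alpha .
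$$
Since $R^2\le2^{R/2}$,
$$
2^R\xi\ge3\bar KH,\qquad \delta=64R\beta.\tag{2}
$$
Path averages in this call are requested to accuracy $\xi$. At width $0$ there is nothing to compute.

### B.1 Pricing a thread

The input is an instance of width $k$ with costs bounded by $\bar K$, a start $(x_0,i_0)$, and a policy $\pi$ that never exits from this start. We work on the subtree at $x_0$. Let $\iota(x)$ be the mode of the thread of $\pi$ at $x$, and let $c^\pi(x)$ be the cost it pays there.

> **Algorithm 2: Price$(\pi)$**
>
> Set $p_0\equiv\xi$, and let $\mathcal C_0$ be the set of interior nodes. For $j=0,\dots,R$:
> 1. Compute an estimate $\hat v_j$ of $v_j=\Sigma(c^\pi-p_j)$.
> 2. Delete mode $\iota(x)$ at every node. A move that would land in $(y,\iota(y))$ now pays $\hat v_j(y)$ and exits, with the average payment included in its cost. Apply $\mathrm{Solve}_{k-1}$ to this instance, with cost bound $8\bar KH^2$ and accuracy $\xi$.
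> 3. Let $G_j$ be that output off the thread and $\hat v_j$ on it.
> 4. Set $\mathcal C_{j+1}=\{x\in\mathcal C_j:\operatorname{res}G_j(x,\iota(x))<0\}$ and $p_{j+1}=p_j(1+\mathbf 1_{\mathcal C_{j+1}})$.
> 5. Let $\pi_j$ follow $\pi$ at $(x,\iota(x))$ for $x\notin\mathcal C_{j+1}$, and be greedy for $G_j$ everywhere else.
>
> Return $\ell=G_R-8\xi h$ and the policy $\pi'\in\{\pi_0,\dots,\pi_{R-1}\}$ of least estimated cost from $(x_0,i_0)$.

The cost of a policy from a fixed start is a path average, because its mode at a node is determined by the path to that node.

### B.2 Closed instances

For a closed instance and a given start, **Closed** begins with any policy and replaces $\pi$ by $\pi'$ a total of $R^2$ times. It returns the estimated cost of the last policy. This is done for all starts in parallel. Nodes of equal depth have disjoint subtrees, so $kH$ parallel copies suffice.

### B.3 General instances

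> **Algorithm 3: $\mathrm{Solve}_k(\mathcal I,K,\delta)$**
>
> Set $W=-Kh$ and $\theta=2KH$. While $\theta>\delta$:
> 1. *Re-entry.* Close $\mathcal I_W$ by replacing each move with all moves, of the same cost, obtained by changing its $\dagger$ successors to arbitrary modes. Let $e$ be the output of Closed on this instance, and let $\mu(x)=\min_ie(x,i)$. Set $W'=W+e-\mu-8\alpha h$.
> 2. *Windows.* With $\eta=\theta/(8R)$, compute the potentials $w_{s,i}$ defined below.
> 3. Set $W\leftarrow W'+\max_{s,i}w_{s,i}$ and $\theta\leftarrow\big(1-\tfrac1{32R}\big)\theta$.
>
> Return $W$.

**Windows.** Put $\rho(x)=\min_i\operatorname{res}W'(x,i)$. For $u\in\mathcal U(x,i)$, put
$$
c^\circ(u)=c_{W'}(u)-\operatorname{res}W'(x,i)\ge0 .
$$
Let $\pi$ be greedy for $W'$, so that $c^\circ=0$ on its moves.

Fix a start $(x_0,i_0)$. Let $\bar\rho(x)$ be the sum of $\rho$ along the path from $x_0$ to $x$, excluding $x$. On each path, the *window* ends at the first node that is

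- *early*, meaning a leaf or a node at which the thread of $\pi$ is in $\dagger$; or
- *due*, meaning that it is not early and $\bar\rho(x)+\rho(x)\ge\eta$.

The *window instance* is defined as follows. Before the end, it has the original moves with costs $c^\circ$, except that every successor at an early end node is changed to mode $1$. At and below the end, each mode has one move, which leads to mode $1$. This move costs $\eta$ at a due end node and $0$ elsewhere.

In this instance $\pi$ never exits. Let $\ell$ be the output of Price$(\pi)$ on it. Define
$$
w(x,i)=\big(\ell(x,i)-\bar\rho(x)\big)^+
$$
on the window, including its end nodes. Doing this for all $x_0$ of depth $s$, and setting $w=0$ elsewhere, defines $w_{s,i_0}$.

## Appendix C. Detailed Error Analysis and Proofs

We prove Theorem 2 by induction on $k$. In C.1–C.3, we assume that $\mathrm{Solve}_{k-1}$ is correct and that all path averages have the requested accuracy.

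**Lemma 1 (Potentials).**

(a) *Every subsolution is at most $V$. A maximum of subsolutions is a subsolution.*

(b) *For any two potentials, $\|\operatorname{res}W_1-\operatorname{res}W_2\|_\infty\le2\|W_1-W_2\|_\infty$.*

(c) *For $\lambda\ge0$, we have $\lambda\le\operatorname{res}(W-\lambda h)-\operatorname{res}W\le\lambda H$.*

(d) *The residual of $w$ in $\mathcal I_W$ equals the residual of $W+w$ in $\mathcal I$. Hence $\mathcal I_W$ has value $V-W$. Its costs are nonnegative if $W$ is a subsolution.*

*Proof.* The operator $T$ is monotone and nonexpansive. This gives (b), and gives (a) by backward induction. For (c), use $TW-\lambda(h-1)\le T(W-\lambda h)\le TW$. Part (d) follows by substitution. ∎

### C.1 The pricing inequality

**Lemma 2.** *The output $\ell$ of Price is a subsolution, and at $(x_0,i_0)$,*
$$
V^\pi-\ell\le R\,(V^\pi-V^{\pi'})+\alpha.\tag{3}
$$

*Proof.* For prices $p\ge0$, let $\bar G_p$ be the potential that equals $\Sigma(c^\pi-p)$ on the thread and has zero residual off it. An excursion pays $\hat v_j$ at most once, so $\|G_j-\bar G_{p_j}\|_\infty\le2\xi$. By Lemma 1(b), their residuals differ by at most $4\xi$.

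*Step 1: Raising prices raises the residual.* We claim that, for $p'\ge p\ge0$,
$$
\operatorname{res}\bar G_{p'}(x,\iota(x))\ge\operatorname{res}\bar G_p(x,\iota(x))+p'(x)-p(x).\tag{4}
$$
Let $\Delta=\Sigma(p'-p)\ge0$. We show by backward induction that $\bar G_{p'}\ge\bar G_p-\Delta$. This holds at leaves, at $\dagger$, and with equality on the thread. If it holds at the children of $x$, then
$$
T\bar G_{p'}(x,i)\ge T\bar G_p(x,i)-\mathbb E_y\Delta(y)=T\bar G_p(x,i)-\Delta(x)+p'(x)-p(x).
$$
Off the thread, this continues the induction. On the thread, it gives (4).

*Step 2: The final potential is feasible.* At zero prices, both $\bar G_0$ and $T\bar G_0$ are bounded in absolute value by $\bar KH$. So (4) gives
$$
\operatorname{res}G_j(x,\iota(x))\ge p_j(x)-2\bar KH-4\xi.
$$
A node with $p_j(x)\ge3\bar KH$ is therefore not in $\mathcal C_{j+1}$. Inductively over the rounds, prices never exceed $6\bar KH$, which justifies the cost bound passed to $\mathrm{Solve}_{k-1}$.

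On $\mathcal C_R$ the price is $2^R\xi$, so (2) gives $\mathcal C_{R+1}=\emptyset$. Thus every node has $\operatorname{res}G_j(x,\iota(x))\ge0$ in some round $j\le R$. By (4), $\operatorname{res}\bar G_{p_R}\ge-4\xi$ on the thread. Off the thread this residual is zero. Hence $\operatorname{res}G_R\ge-8\xi$ everywhere, and $\ell$ is a subsolution by Lemma 1(c).

*Step 3: Each price increase is earned by a policy.* Write $\bar G=\bar G_{p_j}$. For the move $u$ of $\pi_j$ at $(x,i)$, consider
$$
c(u)+\mathbb E_y\bar G(y,u(y))-\bar G(x,i).
$$

- Off the thread it is at most $4\xi$, because $u$ is greedy for $G_j$ and $\operatorname{res}\bar G=0$.
- On the thread with $x\in\mathcal C_{j+1}$, it is at most $\operatorname{res}G_j(x,i)+4\xi\le4\xi$.
- On the thread with $x\notin\mathcal C_{j+1}$, it equals $p_j(x)$, because $u$ is the move of $\pi$.
- After an exit, the corresponding quantity is zero.

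In all cases it is at most $4\xi+p_j(x)\mathbf 1\{x\notin\mathcal C_{j+1}\}$. Sum along a random path and use $\bar G(x_0,i_0)=V^\pi-\Sigma p_j(x_0)$. At the start, this gives
$$
\Sigma(p_{j+1}-p_j)=\Sigma\big(p_j\mathbf 1_{\mathcal C_{j+1}}\big)\le V^\pi-V^{\pi_j}+4\xi H.\tag{5}
$$

*Step 4: Combining.* At the start, $V^{\pi'}\le V^{\pi_j}+2\xi$ for every $j<R$, and $\Sigma p_0\le\xi H$. Summing (5) over $j<R$,
$$
V^\pi-\ell\le\Sigma p_R+9\xi H\le R(V^\pi-V^{\pi'})+R(4\xi H+2\xi)+10\xi H.
$$
The last two terms total at most $16RH\xi=\alpha$. ∎

### C.2 Closed instances

**Lemma 3.** *On a closed instance with costs bounded by $\bar K$, Closed has uniform error at most $2\alpha$.*

*Proof.* No policy exits, so Price always applies. Let $g=V^\pi-V$ and $g'=V^{\pi'}-V$ at the start. Since $\ell\le V$, (3) gives $g\le R(g-g')+\alpha$, that is,
$$
g'\le(1-1/R)\,g+\alpha/R.
$$
After $R^2$ iterations, the gap is at most $2\bar KHe^{-R}+\alpha\le\xi+\alpha$ by (2). The final evaluation adds at most $\xi$. ∎

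### C.3 Removing the restriction on exits

We show that Algorithm 3 maintains the invariant
$$
W\text{ is a subsolution},\qquad V-W\le\theta.\tag{6}
$$
It holds initially, since costs are at least $-K$ and $|V|\le KH$. Under (6) and Lemma 4 below, $W$ and $W'$ take values in $[-4KH,KH]$. All costs passed to Price are therefore bounded by $\bar K$.

**Lemma 4 (Re-entry equalizes residuals).** *Under (6), $W'$ is a subsolution, $V-W'\le\theta+\beta$, and*
$$
0\le\rho(x)\le\operatorname{res}W'(x,i)\le\rho(x)+\beta/H .
$$

*Proof.* Let $w=e-\mu\ge0$, and let $T^{\rm cl}$ be the operator of the closed instance. The best re-entry at $y$ has $e$-value $\mu(y)$. Hence
$$
T^{\rm cl}e(x,i)=\min_u\big\{c_W(u)+\mathbb E_yw(y,u(y))\big\}+\mathbb E_y\mu(y),
$$
where the minimum is over the moves of $\mathcal I_W$. By Lemma 1(d),
$$
\operatorname{res}(W+w)(x,i)=(T^{\rm cl}e-e)(x,i)+\mu(x)-\mathbb E_y\mu(y).
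$$
By Lemmas 3 and 1(b), the first term on the right has absolute value at most $4\alpha$. The other terms do not depend on $i$. So the residuals at one node differ by at most $8\alpha$.

At a mode attaining $\mu(x)$ we have $w=0$, and the residual there is nonnegative because $c_W\ge0$ and $w\ge0$. Thus all residuals of $W+w$ are at least $-8\alpha$.

By Lemma 1(c), $W'$ is a subsolution whose residuals at one node differ by at most $8\alpha+8\alpha(H-1)=\beta/H$. Finally, $W'\ge W-8\alpha H\ge W-\beta$. ∎

In particular, every move at $x$ satisfies
$$
c^\circ(u)+\rho(x)\le c_{W'}(u)\le c^\circ(u)+\rho(x)+\beta/H.\tag{7}
$$

**Lemma 5 (Windows give valid lower bounds).** *Each $w_{s,i_0}$ is a nonnegative subsolution of $\mathcal I_{W'}$.*

*Proof.* Write $w=w_{s,i_0}$. Since $w$ and $c_{W'}$ are nonnegative, we need only check points where $w>0$.

By Lemmas 2 and 1(a), $\ell$ is at most the value of the window instance. At an early end node, this gives $\ell\le0$ and so $w=0$. At a due end node, it gives $\ell\le\eta$, and so $w\le\rho(x)\le c_{W'}(u)$ for every move $u$.

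Before the end, let $u$ be a move and $\tilde u$ its version in the window instance. Since $\bar\rho(y)=\bar\rho(x)+\rho(x)$,
$$
\ell(x,i)-\bar\rho(x)\le c^\circ(u)+\rho(x)+\mathbb E_y\big[\ell(y,\tilde u(y))-\bar\rho(y)\big].
$$
The bracket is nonpositive if $y$ is early or $\tilde u(y)=\dagger$. Otherwise $\tilde u(y)=u(y)$ is a mode. In both cases the bracket is at most $w(y,u(y))$. Now apply (7). ∎

**Lemma 6 (Progress).** *An iteration of Algorithm 3 preserves (6).*

*Proof.* The new $W$ is a subsolution by Lemmas 5, 1(a) and 1(d). To bound its error, fix a start $(x_0,i_0)$ and put $\theta'=\theta+\beta$.

Let $q$ be the probability that the window ends early. In the window instance, $\pi$ costs $\eta(1-q)$. Write the optimal cost there as $\eta(1-q)-\Gamma$, with $\Gamma\ge0$.

The value of $\mathcal I_{W'}$ is $V-W'$, which lies in $[0,\theta']$. We bound it at the start using two policies, both of which play optimally from the end of the window onward. Before the end, $\rho$ sums to less than $\eta$.

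The first policy follows $\pi$. It pays no $c^\circ$, and it has nothing left to pay at an early end. By (7),
$$
V-W'\le\eta+\beta+\theta'(1-q).\tag{8}
$$
The second follows an optimal policy of the window instance. Let $z$ be its expected total $c^\circ$ before the end, and let $f$ be the probability that it reaches a due end without exiting. Then $z+\eta f=\eta(1-q)-\Gamma$. Since $\theta'\ge\eta$,
$$
V-W'\le\eta+\beta+z+\theta'(f+q)\le\eta+\beta+\theta'(1-\Gamma/\eta).\tag{9}
$$

*Case 1: $\max(q,\Gamma/\eta)\ge1/(4R)$.* Since $\theta'/(4R)\ge2\eta$, (8) or (9) gives $V-W'\le\theta+2\beta-\eta$.

*Case 2: $\max(q,\Gamma/\eta)<1/(4R)$.* No policy improves on $\pi$ by more than $\Gamma$ in the window instance. So (3) gives
$$
w(x_0,i_0)\ge\ell(x_0,i_0)\ge\eta(1-q)-R\Gamma-\alpha\ge\eta/2-\beta.
$$

In both cases, the new error at $(x_0,i_0)$ is at most $\theta+2\beta-\eta/2$. Since $\theta>\delta$, (2) gives $\eta\ge8\beta$. The error is therefore at most $\theta-\eta/4=\big(1-\frac1{32R}\big)\theta$. ∎

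### C.4 Proof of Theorem 2

At termination, (6) gives $0\le V-W\le\delta$. This completes the induction for correctness.

Algorithm 3 runs at most $32R^2$ iterations. Each makes $R^2+1$ successive calls to Price, and each of these makes $R+1$ successive calls to $\mathrm{Solve}_{k-1}$.

Let $R_j$ be the value of $R$ at width $j$. Passing from width $j$ to $j-1$ multiplies the ratio of cost bound to accuracy by at most $2^{19}R_j^2H^6$. Hence
$$
R_{j-1}\le R_j+4\log_2R_j+12\log_2H+39 .
$$
It follows that $R_j\le R_*:=Ck\log(kHK/\delta)$ for all $0\le j\le k$.

The length $D_j$ of the longest chain and the total number $N_j$ of steps satisfy $D_0=N_0=0$ and
$$
D_j\le CR_*^5(D_{j-1}+1),\qquad N_j\le CkHR_*^5(N_{j-1}+1).\tag{10}
$$
Thus $D_k\le(2CR_*^5)^k$, which has the stated form. ∎

### C.5 Proof of Theorem 1

*Step 1: Sampling the tree.* Choose the least $B\ge2$ with
$$
2n|\mathcal A|B^H\exp(-2B\delta^2/H^4)\le\delta/H.
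$$
Then $\log B=O(\Lambda)$.

Define $\widetilde V$ by the recursion (1), but after an active action use the expected output of the recursive call in place of the true value. Let $\varepsilon_{m-1}$ bound the expected error of those calls, with $\varepsilon_{-1}=0$. Backward induction gives $|\widetilde V-V_{t,m}|\le\varepsilon_{m-1}$.

Given the belief at a node, each pair $(i,a)$ has $B$ independent, identically distributed samples in $[0,H]$. These are the values of $\widetilde V$ at the children if $a$ is passive, and the recursive outputs if $a$ is active. By Hoeffding's inequality and a union bound, all sample means in the tree are within $\delta/H$ of their expectations, except with probability $\delta/H$. On that event, $-\widetilde V$ has residual at most $\delta/H$ in absolute value. It is then within $\delta$ of the value of the sampled instance.

*Step 2: Sampling path averages.* Give every pair of a step and a node its own independent list of random paths. Order the steps consistently with their dependencies.

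Condition on the instance and all earlier steps. If no earlier estimate has failed, the ratio of the range of a path sum to its requested accuracy is at most $2^{R_*}$, where now $R_*=O(n\Lambda)$. Use
$$
\big\lceil4^{R_*}\log(2N_nB^HH/\delta)\big\rceil=e^{O(n\Lambda)}
$$
paths for each estimate. Hoeffding's inequality, with a union bound over the first failure, shows that all estimates at all nodes are accurate except with probability $\delta/H$. Theorem 2 then applies.

Generating these random objects on first use and storing them does not change the law of the output. Hence
$$
\mathbb E|\widehat V-\widetilde V|\le2\delta+H\cdot\frac{2\delta}H=4\delta.\tag{11}
$$
So $\varepsilon_m\le\varepsilon_{m-1}+4\delta\le4(m+1)\delta=\varepsilon$.

*Step 3: Running time.* Moves are accessed only through one query: given numbers $v(y,j)$ for $j\in[k]\cup\{\dagger\}$, find a move minimizing $c(u)+\mathbb E_yv(y,u(y))$. The sampled instance answers it by enumeration. Each derived instance answers it with at most one query to its parent:

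- Reduction adds $W$ to $v$.
- Re-entry sets $v(y,\dagger)=\min_{j\in[k]}v(y,j)$.
- Deleting a thread sets $v(y,\iota(y))=\hat v(y)+v(y,\dagger)$.
- A window sets $v(y,j)=v(y,1)$ for all $j$ at early children.

So the large move sets created by re-entry are never listed.

Evaluating one step at one node therefore takes at most $M=e^{O(n\Lambda)}$ operations and requests for earlier values. By (10), the root evaluation takes at most $M^{O(D_n)}\le\exp((Cn\Lambda)^{5n+1})$ operations and reads of the sampled instance. Each read takes polynomially many simulator calls and at most $n|\mathcal A|B$ recursive calls with budget $m-1$. Unrolling in $m$ gives the stated time.

*Step 4: The policy.* Put $\varepsilon'=\varepsilon/(4|\mathcal A|H)$. At each time, estimate (1) for every permitted action using $\lceil(H/\varepsilon')^2\rceil$ simulator draws, each followed by an independent call to Plan with accuracy $\varepsilon'$. Each estimate has expected error at most $2\varepsilon'$.

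Play the action with the largest estimate. Its expected gap $V-Q$ is at most $4|\mathcal A|\varepsilon'=\varepsilon/H$. By telescoping, the loss of the policy is the sum of these expected gaps, which is at most $\varepsilon$. The extra work changes only $C$. ∎

### C.6 Proof of Corollary 1

After an active action, the belief is a point mass. Working backward in $t$, build a table of estimates of the unconstrained value at every point mass and mode. Compute each entry by Algorithm 1 with active actions permitted, replacing its recursive calls by lookups in the table at later times.

Conditionally on the later entries, (11) holds. Moreover, $\widetilde V$ differs from the true value by at most the largest error among those entries. The expected maximum error of the table therefore grows by at most $4\delta n|\mathcal S|$ per time step.

Take $\delta=\varepsilon/(4(H+1)n|\mathcal S|)$. One further call then estimates the value at any belief with expected error at most $\varepsilon$. In total there are at most $Hn|\mathcal S|+1$ calls, none of them recursive. The policy follows as in Step 4. ∎
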